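# Convex robust regression with a ridge penalty: a short route to concentration and, for Gaussian data, to the mean and covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the main results of a talk by Louart, Couillet and Seddik: the concentration of the fixed point of a concentrated random contraction, and the description of the weights β of robust regression. The regression results assume p = O(n), concentrated data with bounded means, and a convex loss with bounded second and third derivatives whose slopes at the labels are bounded. For independent Gaussian data, each with its own mean and covariance, we estimate the mean and covariance of β within O(n^{-1/2}). We also establish the existence and uniqueness statement that the talk leaves unproven, after a necessary correction of its covariance formula. The proof uses no leave-one-out estimator and no deterministic equivalent of a resolvent.

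## The regression problem

- The data are $X=(x_1,\dots,x_n)\in\mathcal M_{p,n}$, with deterministic labels $y_1,\dots,y_n$.
- For $\rho$ convex and $\lambda>0$, the vector $\beta$ minimizes $\frac1n\sum_i\rho(y_i-x_i^T\beta)+\frac\lambda2\|\beta\|^2$.

This normalization yields the equation studied in the talk [1]:
$$\beta=\frac1nXf(X^T\beta),\qquad f(z)=(f_i(z_i))_{i\le n},\qquad f_i=\frac1\lambda\rho'(y_i-\cdot).\tag{1}$$
Since $\rho$ is convex, each $f_i$ is nonincreasing.

**Goal:** show that $\beta$ concentrates, then compute its mean and covariance.

## Setting and results

**What is proved** (precise hypotheses are in Sections 2 and 3):

- **Theorem 1.** The fixed point of a concentrated random contraction is concentrated.
- **Theorem 2.** For concentrated data, $\beta$ concentrates at scale $n^{-1/2}$ on an event of high probability.
- **Theorem 3.** For independent Gaussian data, the deterministic system has a unique solution with $\Delta,\sigma\ge0$. It gives the mean of $\beta$ in Euclidean norm, and its covariance in nuclear norm, within $O(n^{-1/2})$.

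Theorem 3 is the final proposition of [1], marked there as unproven. Its covariance formula is false as printed, and we prove the corrected one (see the Appendix). Two hypotheses of [1], boundedness of $f$ and contractivity of (1), are not needed. We do not treat the softmax extension that [1] announces informally.

**What is simpler.** The argument of [1], developed in [2], follows the leave-one-out method of [3, 4]. It needs:

- concentration of the iterates of a random map, and of products of random vectors;
- a differential equation joining $\beta$ to its leave-one-out version, with control of a resolvent along the path;
- a deterministic equivalent of $(I_p-\frac1nXDX^T)^{-1}$, where $D$ depends on $X$.

None of these appears below. The Gaussian inputs are the Poincaré inequality and integration by parts.

**Earlier work and borrowed ideas.** Mixtures with a fixed number of Gaussian classes have been treated by approximate message passing [5] and by a Gaussian min-max theorem [6]. For identically distributed data, possibly non-Gaussian, and general penalties, [7] proves existence, uniqueness and convergence without a rate. Its convergence proof is a cavity Hamilton–Jacobi argument. We know of no earlier proof of Theorem 3 with $n$ different covariances and the rate $n^{-1/2}$.

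Theorem 1 rests on the classical Lipschitz dependence of a fixed point on its contraction. Theorem 2 is essentially known [8], and the derivative bounds of Section 4 are close to those of [9]. Section 5 adapts the second-order Stein method of Bellec, Zhang and Shen [10, 11]. Studying a deterministic system through random variables in $L^2$ is an idea found in [12], and the last step of our uniqueness proof is Yates's scaling argument [13]. The two steps we have not seen elsewhere are Propositions 3 and 4.

---
[1] C. Louart, R. Couillet, M. E. A. Seddik. *The asymptotic performance of DNN's seen from the softmax layer: a random matrix and concentration-of-measure approach.* Slides.

[2] R. Couillet, C. Louart. *Concentration of solutions to random equations with concentration of measure hypotheses.* arXiv:2010.09877.

[3] N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu. *On robust regression with high-dimensional predictors.* PNAS, 2013.

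[4] X. Mai, Z. Liao, R. Couillet. *A large scale analysis of logistic regression: asymptotic performance and new insights.* ICASSP, 2019.

[5] B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, L. Zdeborová. *Learning Gaussian mixtures with generalised linear models.* arXiv:2106.03791.

[6] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, B. Hassibi. *A novel Gaussian min-max theorem and its applications.* arXiv:2402.07356.

[7] T. Zhang, C. Louart, M. Tiomoko, Z. Liao. *An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization.* arXiv:2611.27754.

[8] C. Yaakoubi, C. Louart, M. Tiomoko, Z. Liao. *Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization.* arXiv:2604.03146.

[9] C. Louart. *A central limit theorem for regularized M-estimators.* arXiv:2608.15034.

[10] P. Bellec, C.-H. Zhang. *Second-order Stein: SURE for SURE and other applications in high-dimensional inference.* Ann. Statist., 2021.

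[11] P. Bellec, Y. Shen. *Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning.* arXiv:2107.05143.

[12] P. Bellec, T. Koriyama. *Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators.* arXiv:2312.13254.

[13] R. Yates. *A framework for uplink power control in cellular radio systems.* IEEE J. Sel. Areas Commun., 1995.

---

**Contents.** 1. Notations and tools. 2. Concentration of a random fixed point. 3. Hypotheses, goal and strategy. 4. Differentiation and concentration of β. 5. Link between β and its average over one datum. 6. Decomposition of β. 7. The deterministic fixed point equation.

## 1. Notations and tools

The constants $C,c,\varepsilon>0$ and those in $O(\cdot)$ do not depend on $n$, $p$ or the index $i$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The data space $\mathcal M_{p,n}$ carries $\|\cdot\|_F$.

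- $Z\propto\mathcal E_2(\sigma)$ means that $\mathbb P(|g(Z)-\mathbb Eg(Z)|\ge t)\le Ce^{-c(t/\sigma)^2}$ for all real 1-Lipschitz $g$ and all $t>0$.
- $Z\lesssim a$ means that $\|Z\|_{L^q}:=(\mathbb E\|Z\|^q)^{1/q}=O(a)$ for each fixed $q$. By Hölder's inequality, such bounds can be multiplied.
- $Z\approx Z'$ means that $\|Z-Z'\|_{L^2}=O(n^{-1/2})$.

### Restriction to an event

**Lemma 1.** *Let $Z\propto\mathcal E_2(\sigma)$ in a seminormed space, let $\mathbb P(Z\in S)\ge c$, and let $\Phi$ be $\ell$-Lipschitz on $S$. Then $(\Phi(Z)\mid Z\in S)\propto\mathcal E_2(\ell\sigma)$.*

**Proof.** For $g$ 1-Lipschitz, McShane's formula $F(z)=\inf_{z'\in S}\{g(\Phi(z'))+\ell\|z-z'\|\}$ extends $g\circ\Phi$ to an $\ell$-Lipschitz function on the whole space. Conditioning multiplies the tail bound of $F(Z)$ by at most $1/c$. Integrating this bound shows that the mean moves by $O(\ell\sigma)$, which only affects the constants. ∎

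### Gaussian calculus

Let $x\sim\mathcal N(\mu,\Gamma)$ in $\mathbb R^d$, with $\|\Gamma\|=O(1)$. Let $F:\mathbb R^d\to\mathbb R$ and $V,V':\mathbb R^d\to\mathbb R^d$ be locally Lipschitz, with polynomially bounded derivatives. Write $\partial V$ for the Jacobian and set
$$\delta V=(x-\mu)^TV-\operatorname{Tr}(\Gamma\,\partial V).$$
We use the Poincaré inequality [14] and the two formulas of integration by parts [15]:
$$\|F-\mathbb EF\|_{L^q}\le C_q\|\nabla F\|_{L^q}\quad(1\le q<\infty),\qquad \mathbb E\|V-\mathbb EV\|^2\le C\,\mathbb E\|\partial V\|_F^2,\tag{P}$$
$$\mathbb E[F\,\delta V]=\mathbb E[V^T\Gamma\nabla F],\tag{S1}$$
$$\mathbb E[\delta V\,\delta V']=\mathbb E[V^T\Gamma V']+\mathbb E\operatorname{Tr}(\Gamma\,\partial V\,\Gamma\,\partial V').\tag{S2}$$
The references state them for standard Gaussian vectors. The forms above follow by an affine change of variable.

---
[14] G. Pisier. *Probabilistic methods in the geometry of Banach spaces.* Lecture Notes in Math. 1206, 1986, Theorem 2.2.

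[15] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006, Section 1.3.

---

## 2. Concentration of a random fixed point

For a ball $\mathcal B$, put $\|\phi\|_{\mathcal B}=\sup_{y\in\mathcal B}\|\phi(y)\|$.

**Theorem 1.** *Let $\phi:\mathbb R^n\to\mathbb R^n$ be random, and let $\mathcal A_\phi$ be the event that $\phi$ is $(1-\varepsilon)$-Lipschitz. Assume that:*

- *$\mathbb P(\mathcal A_\phi^c)\le Ce^{-cn}$;*
- *some $y_0\in\mathbb R^n$ satisfies $y_0=\mathbb E[\phi(y_0)\mid\mathcal A_\phi]$;*
- *for each constant $K$, $(\phi\mid\mathcal A_\phi)\propto\mathcal E_2(n^{-1/2})$ for the seminorm $\|\cdot\|_{\mathcal B(y_0,K)}$.*

*Then on $\mathcal A_\phi$ the equation $Y=\phi(Y)$ has a unique solution, and $(Y\mid\mathcal A_\phi)\propto\mathcal E_2(n^{-1/2})$.*

**Proof.** We work conditionally on $\mathcal A_\phi$. By Banach's theorem, a $(1-\varepsilon)$-Lipschitz map $\psi$ has a unique fixed point $Y_\psi$. The triangle inequality gives
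$$\|Y_\psi-y\|\le\|\psi(y)-y\|/\varepsilon\qquad\text{for all }y.\tag{2}$$

Let $\eta=\|\phi(y_0)-y_0\|$. Each of the $n$ coordinates of $\phi(y_0)-y_0$ is centered with variance $O(1/n)$, so $\mathbb E\eta=O(1)$. Fix a constant $K\ge\mathbb E\eta/\varepsilon$, and let $\pi$ be the projection onto the closed ball $\mathcal B=\mathcal B(y_0,K)$.

Apply (2) to $\pi\circ\phi$ at the point $Y_{\pi\circ\psi}\in\mathcal B$:
$$\|Y_{\pi\circ\phi}-Y_{\pi\circ\psi}\|\le\|\phi-\psi\|_{\mathcal B}/\varepsilon.$$
By Lemma 1, $Y':=Y_{\pi\circ\phi}\propto\mathcal E_2(n^{-1/2})$.

Now apply (2) to $\pi\circ\phi$ at $Y$, and then to $\phi$ at $y_0$:
$$\|Y'-Y\|\le\frac{\|\pi(Y)-Y\|}{\varepsilon}=\frac{(\|Y-y_0\|-K)_+}{\varepsilon}\le\frac{(\eta-\mathbb E\eta)_+}{\varepsilon^2}.$$
Since $\eta$ is a 1-Lipschitz function of $\phi$, the right side has tail $Ce^{-cnt^2}$ and mean $O(n^{-1/2})$. The concentration of $Y'$ therefore passes to $Y$. ∎

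## 3. Hypotheses, goal and strategy

### Hypotheses

Let $\mu_i$ and $C_i$ be the mean and covariance of $x_i$.

- **(H1)** $p=O(n)$, $X\propto\mathcal E_2(1)$ and $\|\mu_i\|=O(1)$. In particular $\|C_i\|=O(1)$.
- **(H2)** Each $f_i$ is nonincreasing and twice differentiable. The quantities $|f_i(0)|$, $L:=\max_i\|f_i'\|_\infty$ and $\|f_i''\|_\infty$ are $O(1)$.
- **(G)** The $x_i$ are independent and Gaussian. As in [1], the Gaussian assumption serves only to estimate the statistics.

Under (H1), $\|\mathbb EX\|\le\|\mathbb EX\|_F=O(\sqrt n)$. Moreover $\|X-\mathbb EX\|\le2\max v^T(X-\mathbb EX)v'$, where $(v,v')$ ranges over at most $9^{p+n}$ pairs taken from $\frac14$-nets of the unit spheres. A union bound gives
$$\mathbb P(\|X\|\ge C\sqrt n+t)\le Ce^{-ct^2},\qquad\text{hence}\qquad\|X\|\lesssim\sqrt n.\tag{3}$$
Fix any constant $M$ such that $\mathbb E[L\|X\|^2/n]\le M-\varepsilon$, and set
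$$\mathcal A=\{L\|X\|^2/n\le M\}.$$
The contractivity hypothesis of [1] says that $M=1-\varepsilon$ is allowed. For that choice, $\mathcal A$ is the event $\mathcal A_\beta$ of [1].

### The deterministic system

Let $\theta=(\Delta,m,\sigma)\in\Theta:=\mathbb R_+^n\times\mathbb R^n\times\mathbb R_+^n$. The map $t\mapsto t-\Delta_if_i(t)$ has slope at least 1, so it has a 1-Lipschitz inverse $\zeta_i$. Then $\xi_i=f_i\circ\zeta_i$ is the unique solution of $\xi_i(z)=f_i(z+\Delta_i\xi_i(z))$, and
$$\xi_i'=\frac{f_i'}{1-\Delta_if_i'}\circ\zeta_i\in[-L,0],\qquad\|\xi_i''\|_\infty\le\|f_i''\|_\infty,\qquad|\xi_i(0)|\le|f_i(0)|.\tag{4}$$
With $h\sim\mathcal N(0,1)$, define
$$z_i=m_i+\sigma_ih,\qquad U_i=\xi_i(z_i),\qquad s_i=\|U_i\|_{L^2},\qquad\kappa_i=\mathbb E\xi_i'(z_i)\le0,$$
$$\tilde\mu=\frac1n\sum_i\mathbb E[U_i]\mu_i,\qquad\tilde C=\frac1n\sum_is_i^2C_i,\qquad\tilde K=\frac1n\sum_i\kappa_iC_i,\qquad\tilde Q=(I_p-\tilde K)^{-1}.$$
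Note that $0\prec\tilde Q\preceq I_p$. Take $g_i\sim\mathcal N(0,C_i)$, with $X,h,g_1,\dots,g_n$ independent, and set
$$b=\tilde Q\Big(\tilde\mu+\frac1n\sum_is_ig_i\Big)\sim\mathcal N\Big(\tilde Q\tilde\mu,\ \frac1n\tilde Q\tilde C\tilde Q\Big).$$
Finally, define $\hat\theta=(\hat\Delta,\hat m,\hat\sigma)\in\Theta$ by
$$\hat\Delta_i=\frac1n\operatorname{Tr}(C_i\tilde Q),\qquad\hat m_i=\mu_i^T\tilde Q\tilde\mu,$$
$$\hat\sigma_i^2=\mathbb E[b^TC_ib]=\frac1n\operatorname{Tr}(C_i\tilde Q\tilde C\tilde Q)+\tilde\mu^T\tilde QC_i\tilde Q\tilde\mu.$$
The deterministic system is $\hat\theta=\theta$. We measure the failure of this equation by
$$\operatorname{res}(\theta)^2=\frac1n\sum_i\Big[(\hat m_i-m_i)^2+(\hat\sigma_i-\sigma_i)^2+s_i^2(\hat\Delta_i-\Delta_i)^2\Big].$$

### Goal

**Theorem 2.** *Under (H1) and (H2), $\mathbb P(\mathcal A^c)\le Ce^{-cn}$ and $(\beta\mid\mathcal A)\propto\mathcal E_2(n^{-1/2})$.*

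**Theorem 3.** *Under (H1), (H2) and (G), the system $\hat\theta=\theta$ has exactly one solution in $\Theta$. At this solution,*
$$\|\mu_\beta-\tilde Q\tilde\mu\|=O(n^{-1/2}),\qquad\Big\|C_\beta-\frac1n\tilde Q\tilde C\tilde Q\Big\|_*=O(n^{-1/2}).$$
*Here $\mu_\beta$ and $C_\beta$ are the mean and covariance of $\beta$, taken with or without conditioning on $\mathcal A$.*

### Strategy

1. Differentiate (1) with respect to $X$. This gives Theorem 2.
2. Express $f_i(x_i^T\beta)$ through $x_i^T\beta_i$, where $\beta_i$ is the average of $\beta$ over $x_i$.
3. Deduce that $\beta\approx\tilde Q(\tilde\mu+\frac1n\sum_iw_i)$, with nearly uncorrelated $w_i$, for a parameter $\theta$ of residual $O(n^{-1/2})$.
4. Show by monotonicity that a small residual forces $b$ to be close to its value at the exact solution.

## 4. Differentiation and concentration of β

Under (H2), equation (1) is the critical point equation of a strongly convex function. It therefore has a unique solution for every $X$. Put
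$$r=X^T\beta,\qquad u=f(r),\qquad D=\operatorname{Diag}(f_i'(r_i))\preceq0,\qquad Q=\Big(I_p-\frac1nXDX^T\Big)^{-1},$$
so that $0\prec Q\preceq I_p$. Monotonicity gives $\|\beta\|^2=\frac1nr^Tf(r)\le\frac1nr^Tf(0)$. Hence
$$\|\beta\|\le\frac1n\|X\|\,\|f(0)\|,\qquad\|u\|\le\|f(0)\|+L\|X\|\,\|\beta\|.$$
By the implicit function theorem, $\beta$ is a $C^1$ function of $X$. Its derivative in a direction $H$ satisfies
$$\partial\beta[H]=\frac1nQ(Hu+XDH^T\beta),\qquad\|\partial\beta\|\le\frac{\|f(0)\|}n\Big(1+\frac{2L\|X\|^2}n\Big).\tag{5}$$
Since $\|f(0)\|=O(\sqrt n)$, we get $\beta\lesssim1$ and $\|\partial\beta\|\lesssim n^{-1/2}$.

**Proof of Theorem 2.** The function $\sqrt{L/n}\,\|X\|$ is $O(n^{-1/2})$-Lipschitz and has mean at most $\sqrt{M-\varepsilon}$. So $\mathbb P(\mathcal A^c)\le Ce^{-cn}$. Also $\mathbb P(\mathcal A)\ge\varepsilon/M$ by Markov's inequality. By (5), $\beta$ is $O(n^{-1/2})$-Lipschitz on the convex set of matrices defining $\mathcal A$. Apply Lemma 1. ∎

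When $M=1-\varepsilon$, this proof does not need monotonicity: on $\mathcal A$, contractivity gives the same bounds on $\|Q\|$ and $\|\beta\|$ up to a factor $1/\varepsilon$. Theorem 3 does use the convexity of $\rho$.

### Derivative in one column

From now on (G) holds, and moments are not conditioned on $\mathcal A$. We write $\mathbb E_i$ for integration over $x_i$ alone, and $\partial_i,\nabla_i$ for derivatives in $x_i$. By (4) and (5), all the functions below have polynomially bounded derivatives.

Until the end of Section 6, the objects of Section 3 are evaluated at the parameter
$$\Delta_i=\frac1n\mathbb E\operatorname{Tr}(C_iQ),\qquad m_i=\mu_i^T\mathbb E\beta,\qquad\sigma_i^2=\mathbb E[\beta^TC_i\beta],\tag{6}$$
whose entries are $O(1)$.

**Lemma 2.** *We have $u_i\lesssim1$, $\|\partial_i\beta\|_F\lesssim n^{-1/2}$ and $\tau_i:=\operatorname{Tr}(C_i\partial_i\beta)\approx\Delta_iu_i$.*

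**Proof.** Let $q_i=\frac1n\operatorname{Tr}(C_iQ)$, which is bounded and has mean $\Delta_i$. By (5),
$$\partial_i\beta=\frac1nQ(u_iI_p+D_{ii}x_i\beta^T),\qquad\text{so}\qquad\tau_i-q_iu_i\lesssim n^{-1/2}.\tag{7}$$

We have $\|\partial r\|\le\|\beta\|+\|X\|\|\partial\beta\|\lesssim1$. Then (P) gives $r_i-\mathbb Er_i\lesssim1$, and so $u_i-f_i(\mathbb Er_i)\lesssim1$. By (S1) in the variable $x_i$,
$$\mathbb Er_i=m_i+\mathbb E\tau_i=\Delta_if_i(\mathbb Er_i)+O(1).$$
The map $t\mapsto t-\Delta_if_i(t)$ has slope at least 1 and is $O(1)$ at $0$, so $\mathbb Er_i=O(1)$. Thus $u_i\lesssim1$, and (7) gives the bound on $\|\partial_i\beta\|_F$.

Finally,
$$\partial Q[H]=\frac1nQ\big(HDX^T+XDH^T+X\,\partial D[H]\,X^T\big)Q,\qquad\|\partial D[H]\|_F\le C\|\partial r[H]\|.$$
Hence $\sup_{\|H\|_F\le1}\|\partial Q[H]\|_F\lesssim1$. As $\|C_i\|_F=O(\sqrt n)$, we get $\nabla q_i\lesssim n^{-1/2}$. By (P), $q_i-\Delta_i\lesssim n^{-1/2}$, and (7) concludes. ∎

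## 5. Link between β and its average over one datum

Set
$$\beta_i=\mathbb E_i\beta\in\mathbb R^p,\qquad t_i=x_i^T\beta_i,\qquad v_i=\xi_i(t_i),\qquad\bar s_i=\|v_i\|_{L^2}.$$
The vector $\beta_i$ is independent of $x_i$. Averaging preserves the bounds of Section 4, so
$$\beta_i\lesssim1,\qquad\|\partial\beta_i\|\lesssim n^{-1/2},\qquad t_i\lesssim1,\qquad\|\nabla t_i\|\le\|\beta_i\|+\|x_i\|\|\partial\beta_i\|\lesssim1.\tag{8}$$

**Proposition 1.** *We have $\beta_i\approx\beta$ and $u_i\approx v_i$. Moreover,*
$$\|C_i^{1/2}\beta_i\|\approx\sigma_i,\qquad\mathbb E_iv_i\approx\mathbb EU_i,\qquad\mathbb E_i\xi_i'(t_i)\approx\kappa_i,\qquad\bar s_i\approx s_i.$$

**Proof.** Consider $V=\beta-\beta_i$ as a function of $x_i$. By (P) and Lemma 2, $V\approx0$. By (S2),
$$\mathbb E(\delta V)^2\le C\,\mathbb E\big[\|V\|^2+\|\partial_i\beta\|_F^2\big]=O(1/n).$$
Since $\delta V=r_i-t_i-\mu_i^TV-\tau_i$, Lemma 2 gives
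$$r_i-\Delta_if_i(r_i)\approx t_i.$$
Applying the Lipschitz function $\xi_i$ to both sides yields $u_i\approx v_i$.

By (P), $\mu_i^T\beta\approx m_i$, and $Z=\|C_i^{1/2}\beta\|$ satisfies $Z\approx\mathbb EZ$. Also $0\le\sigma_i-\mathbb EZ\le\|Z-\mathbb EZ\|_{L^2}$, so $Z\approx\sigma_i$. Both estimates pass to $\beta_i$. Hence
$$\mu_i^T\beta_i+\|C_i^{1/2}\beta_i\|\,h\approx z_i.$$
Given the columns other than $x_i$, the left side has the same law as $t_i$. The last three claims follow because $\xi_i$ and $\xi_i'$ are $O(1)$-Lipschitz. ∎

## 6. Decomposition of β

We split $v_ix_i=w_i+a_i$, where
$$w_i=v_i(x_i-\mu_i)-C_i\nabla_iv_i,\qquad a_i=v_i\mu_i+\xi_i'(t_i)C_i\beta_i.$$

### Correlations of the $w_i$

**Lemma 3.** *We have $\mathbb Ew_i=0$ and*
$$\mathbb E[w_i^T\beta]=\Delta_i\bar s_i^2+O(\bar s_in^{-1/2}),\tag{9}$$
$$\mathbb E[w_iw_j^T]=\mathbb 1_{i=j}\,\bar s_i^2C_i+J_{ij},\qquad\sum_{i,j}\|J_{ij}\|_*=O(n).\tag{10}$$

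**Proof.** View $X$ as a Gaussian vector of covariance $\Gamma=\operatorname{Diag}(C_1,\dots,C_n)$. For $e\in\mathbb R^p$, we have $e^Tw_i=\delta V$, where $V$ has $i$-th block $v_ie$ and all other blocks zero.

Formula (S1) gives $\mathbb Ew_i=0$. Summed over a basis of vectors $e$, it also gives $\mathbb E[w_i^T\beta]=\mathbb E[v_i\tau_i]$. Since $\tau_i\approx\Delta_iv_i$, the Cauchy–Schwarz inequality yields (9).

Formula (S2) gives the identity in (10), with $J_{ij}=\mathbb E[(C_i\nabla_iv_j)(C_j\nabla_jv_i)^T]$. By (8),
$$\sum_{i,j}\|J_{ij}\|_*\le C\sum_{i,j}\mathbb E\|\nabla_jv_i\|^2=C\sum_i\mathbb E\|\nabla v_i\|^2=O(n).\qquad∎$$

### Mean and covariance

**Proposition 2.** *Let $\bar\beta=\tilde Q(\tilde\mu+\frac1n\sum_iw_i)$. Then $\beta\approx\bar\beta$, and*
$$\mathbb E\beta\approx\mathbb Eb,\qquad\|\operatorname{Cov}\beta-\operatorname{Cov}b\|_*=O(n^{-1/2}),\qquad\hat m_i\approx m_i,\qquad\hat\sigma_i\approx\sigma_i.$$

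**Proof.** *(i) Replacing $u$ by $v$.* Proposition 1 gives $\|u-v\|_{L^2}=O(1)$. By (3), $\|X\|\le C\sqrt n$ outside an event of exponentially small probability. That event is negligible, because $X(u-v)\lesssim n$. Hence
$$\beta=\frac1nXu\approx\frac1nXv=\frac1n\sum_i(w_i+a_i).$$

*(ii) Replacing $a_i$ by $\mathbb E_ia_i$.* The operators $P_i=1-\mathbb E_i$ are commuting orthogonal projections of $L^2$. Using (P) in each column,
$$\mathbb E\Big\|\sum_iP_ia_i\Big\|^2=\sum_{i,j}\mathbb E\langle P_ja_i,P_ia_j\rangle\le\sum_{i,j}\mathbb E\|P_ja_i\|^2\le C\sum_i\mathbb E\|\partial a_i\|_F^2.$$
Here
$$\partial a_i=\big(\xi_i'(t_i)\mu_i+\xi_i''(t_i)C_i\beta_i\big)\nabla t_i^T+\xi_i'(t_i)C_i\partial\beta_i.$$
Since $\|\partial\beta_i\|_F\le\sqrt p\,\|\partial\beta_i\|$, the bounds (8) give $\|\partial a_i\|_F\lesssim1$. Therefore $\frac1n\sum_iP_ia_i\approx0$.

*(iii) Computing $\mathbb E_ia_i$.* The scalar $\alpha_i=\mathbb E_i\xi_i'(t_i)-\kappa_i$ satisfies $|\alpha_i|\le L$. By Proposition 1,
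$$\|\alpha_iC_i\beta_i\|\le C\sigma_i|\alpha_i|+CL\,\big|\|C_i^{1/2}\beta_i\|-\sigma_i\big|\approx0.$$
Thus $\mathbb E_ia_i\approx\mathbb E[U_i]\mu_i+\kappa_iC_i\beta$. Altogether $\beta\approx\tilde\mu+\tilde K\beta+\frac1n\sum_iw_i$. As $\|\tilde Q\|\le1$, this gives $\beta\approx\bar\beta$.

*(iv) Moments.* Let $\bar b=\tilde Q(\tilde\mu+\frac1n\sum_i\bar s_ig_i)$. Then $\bar b\approx b$, because
$$\mathbb E\|\bar b-b\|^2\le\frac1{n^2}\sum_i(\bar s_i-s_i)^2\operatorname{Tr}C_i=O(1/n).$$
The vectors $\bar\beta$, $\bar b$ and $b$ have the same mean. So $\mathbb E\beta\approx\mathbb Eb$ and $m_i\approx\hat m_i$.

By (10), $\|\operatorname{Cov}\bar\beta-\operatorname{Cov}\bar b\|_*=O(1/n)$. Since $|\sqrt a-\sqrt{a'}|\le\sqrt{|a-a'|}$,
$$\sigma_i\approx\|C_i^{1/2}\bar\beta\|_{L^2}\approx\|C_i^{1/2}\bar b\|_{L^2}\approx\hat\sigma_i.$$
For the covariance, apply to the pairs $(\beta,\bar\beta)$ and $(\bar b,b)$ the following consequence of Cauchy–Schwarz:
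$$\|\operatorname{Cov}Z-\operatorname{Cov}Z'\|_*\le\|Z-Z'\|_{L^2}\big(\|Z\|_{L^2}+\|Z'\|_{L^2}\big).\tag{11}$$
∎

### Equation for Δ

This step replaces the deterministic equivalent of $Q$. Correlating $w_i$ with $\beta$ produces $\Delta_i$, while correlating it with $\bar\beta$ produces $\hat\Delta_i$. The relation $\beta\approx\bar\beta$ then identifies the two, in the weighted sense that we need.

**Proposition 3.** *The parameter (6) satisfies $\operatorname{res}(\theta)=O(n^{-1/2})$.*

**Proof.** Put
$$c_i=\Delta_i-\hat\Delta_i=O(1),\qquad\omega^2=\frac1n\sum_ic_i^2\bar s_i^2,\qquad W=\frac1n\sum_ic_iw_i.$$
By (9) and (10) respectively,
$$\mathbb E[W^T\beta]=\frac1n\sum_ic_i\Delta_i\bar s_i^2+O(\omega n^{-1/2}),\qquad\mathbb E[W^T\bar\beta]=\frac1n\sum_ic_i\hat\Delta_i\bar s_i^2+O(1/n).$$
Also by (10), $\mathbb E\|W\|^2=O(\omega^2+1/n)$. Subtracting the two identities and using $\beta\approx\bar\beta$, we obtain
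$$\omega^2=O(\omega n^{-1/2}+1/n).$$
Hence $\omega=O(n^{-1/2})$. Since $s_i\approx\bar s_i$, this bounds the last term of the residual. Proposition 2 bounds the other two. ∎

## 7. The deterministic fixed point equation

In this section $\theta\in\Theta$ is arbitrary. Put $R_i=z_i+\Delta_iU_i$, so that $U_i=f_i(R_i)$. The definition of $b$ and (S1) give
$$b=\frac1n\sum_i\big(\mathbb E[U_i]\mu_i+\kappa_iC_ib+s_ig_i\big),\qquad\mathbb E[g_i^Tb]=\hat\Delta_is_i,\qquad\mathbb E[hU_i]=\kappa_i\sigma_i.\tag{12}$$
Objects attached to a second parameter $\theta^*$ carry a star, and are built from the same $h$ and $g_i$.

### Stability

**Proposition 4.** *If $\theta^*\in\Theta$ solves the system, then $\|b-b^*\|_{L^2}\le C\operatorname{res}(\theta)$ for every $\theta\in\Theta$.*

**Proof.** Subtract the two expressions (12) for $b$ and $b^*$, and take the scalar product with $b-b^*$:
$$\mathbb E\|b-b^*\|^2=\frac1n\sum_i\Big\{\mathbb E[U_i-U_i^*](\hat m_i-m_i^*)+\mathbb E\big[(b-b^*)^TC_i(\kappa_ib-\kappa_i^*b^*)\big]+(s_i-s_i^*)(\hat\Delta_is_i-\Delta_i^*s_i^*)\Big\}.$$
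For any positive semidefinite scalar product and any $a,a^*\ge0$, the Cauchy–Schwarz inequality gives
$$\langle y-y^*,ay-a^*y^*\rangle\ge(\|y\|-\|y^*\|)(a\|y\|-a^*\|y^*\|).$$
We use this twice. With the scalar product $\mathbb E[y^TC_iy^*]$ and the coefficients $-\kappa_i,-\kappa_i^*$, it bounds the second term in braces by
$$(\hat\sigma_i-\sigma_i^*)(\kappa_i\hat\sigma_i-\kappa_i^*\sigma_i^*)=(\hat\sigma_i-\sigma_i^*)\,\mathbb E[h(U_i-U_i^*)]+\kappa_i(\hat\sigma_i-\sigma_i)(\hat\sigma_i-\sigma_i^*).$$
In $L^2$, with the coefficients $\hat\Delta_i,\Delta_i^*$, it bounds the third term by $\mathbb E[(U_i-U_i^*)(\hat\Delta_iU_i-\Delta_i^*U_i^*)]$.

Set $e_i=(\hat m_i-m_i)+(\hat\sigma_i-\sigma_i)h+(\hat\Delta_i-\Delta_i)U_i$. Adding the three terms,
$$\mathbb E\|b-b^*\|^2\le\frac1n\sum_i\Big\{\mathbb E\big[(U_i-U_i^*)(R_i-R_i^*+e_i)\big]+\kappa_i(\hat\sigma_i-\sigma_i)(\hat\sigma_i-\sigma_i^*)\Big\}.\tag{13}$$
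By (H2), $U_i-U_i^*=-\ell\,(R_i-R_i^*)$ for some random $\ell\in[0,L]$. Therefore
$$(U_i-U_i^*)(R_i-R_i^*+e_i)\le Le_i^2/4.$$
Moreover $\frac1n\sum_i\mathbb Ee_i^2\le3\operatorname{res}(\theta)^2$ and $|\hat\sigma_i-\sigma_i^*|\le C\|b-b^*\|_{L^2}$. So
$$\|b-b^*\|_{L^2}^2\le C\operatorname{res}(\theta)^2+C\operatorname{res}(\theta)\,\|b-b^*\|_{L^2},$$
which proves the claim. ∎

### Existence and uniqueness

**Proposition 5.** *The system $\hat\theta=\theta$ has exactly one solution in $\Theta$.*

**Proof.** *Existence.* Suppose first that $\theta=t\hat\theta$ with $0<t\le1$. We use in turn (12), the inequality $t\kappa_i\le t^2\kappa_i$ and the monotonicity of $f_i$:
$$t\,\mathbb E\|b\|^2=\frac tn\sum_i\big(\hat m_i\mathbb EU_i+\kappa_i\hat\sigma_i^2+\hat\Delta_is_i^2\big)\le\frac1n\sum_i\mathbb E[U_iR_i]\le\frac1n\sum_if_i(0)\,\mathbb ER_i.$$
We have $\Delta_i\le Ct$ and $\|z_i\|_{L^2}\le Ct\|b\|_{L^2}$. By (4), $|U_i|\le|f_i(0)|+L|z_i|$. The right side is therefore at most $Ct(1+\|b\|_{L^2})$. Hence $\|b\|_{L^2}\le C$, and $\|\hat\theta\|_\infty<N$ for a constant $N$ independent of $t$.

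The map $\theta\mapsto N\hat\theta/\max(N,\|\hat\theta\|_\infty)$ is continuous, by (4) and dominated convergence. It sends the compact convex set $\Theta\cap\{\|\theta\|_\infty\le N\}$ into itself. Brouwer's theorem gives a fixed point, which has the form $\theta=t\hat\theta$. The bound just proved forces $t=1$.

*Uniqueness.* Let $\theta$ and $\theta^*$ be two solutions. Then (13) reads
$$\mathbb E\|b-b^*\|^2\le\frac1n\sum_i\mathbb E\big[(f_i(R_i)-f_i(R_i^*))(R_i-R_i^*)\big],$$
and every integrand is nonpositive. So $b=b^*$ and $U_i=U_i^*$ almost surely. It follows that $m=m^*$ and $\sigma=\sigma^*$, and (12) gives $\Delta_is_i=\Delta_i^*s_i$. Hence $R_i=R_i^*$ almost surely.

It remains to identify $\Delta$, since some $s_i$ may vanish. With $d_j=-f_j'(R_j)\ge0$, formula (4) gives
$$-\kappa_j=\mathbb E\frac{d_j}{1+\Delta_jd_j},\qquad-\kappa_j^*=\mathbb E\frac{d_j}{1+\Delta_j^*d_j}.$$
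The numbers $\Delta_i$ and $\Delta_i^*$ vanish if $C_i=0$ and are positive otherwise. Suppose that $t=\max_{C_i\ne0}\Delta_i/\Delta_i^*>1$. Then $-t\kappa_j\ge-\kappa_j^*$ for all $j$. So $t(I_p-\tilde K)\succ I_p-\tilde K^*$, that is, $\tilde Q\prec t\tilde Q^*$. This gives $\Delta_i<t\Delta_i^*$ whenever $C_i\ne0$, a contradiction. Thus $\Delta\le\Delta^*$ entrywise, and equality follows by symmetry. ∎

### Proof of Theorem 3

Let $\theta^*$ be the solution given by Proposition 5, and let $\theta$ be the parameter (6). Propositions 3 and 4 give $b\approx b^*$. By Proposition 2 and (11),
$$\|\mathbb E\beta-\mathbb Eb^*\|+\|\operatorname{Cov}\beta-\operatorname{Cov}b^*\|_*=O(n^{-1/2}).$$
This is the claim without conditioning. Since $\beta\lesssim1$ and $\mathbb P(\mathcal A^c)\le Ce^{-cn}$, conditioning on $\mathcal A$ changes the mean and covariance by exponentially small amounts in these norms. ∎

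## Conclusion

The proofs have three ingredients:

- **Lipschitz dependence** of the solution on the equation gives concentration.
- **Integration by parts**, for Gaussian data, shows that the statistics of $\beta$ nearly solve the deterministic system.
- **Monotonicity**, for a convex loss, shows that a near solution predicts the same mean and covariance as the exact one, up to its residual.

## Appendix. Why the covariance formula must be corrected

In place of $\tilde Q\tilde C\tilde Q$, the talk [1] uses the solution $S$ of $S=\tilde C+\tilde KS\tilde K$. The equation proved here is
$$(I_p-\tilde K)S(I_p-\tilde K)=\tilde C,$$
which has the form found for logistic regression in [4]. The two equations give different predictions.

Take $p=n$, $x_i\sim\mathcal N(0,I_p)$, $y_i=1$, $\rho(t)=t^2/2$ and $\lambda=8.1$. The contractivity hypothesis holds for large $n$, since $\mathbb E\|X\|^2/n\to4$. Here $\xi(z)=(1-z)/(\lambda+\Delta)$, and both systems give
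$$m=0,\qquad\Delta=\frac9{10},\qquad\kappa=-\frac19,\qquad s^2=\frac{1+\sigma^2}{81}.$$
In both systems, $\sigma^2$ is the predicted value of $\operatorname{Tr}C_\beta$.

- Theorem 3 gives $\sigma^2=s^2/(1-\kappa)^2$, so $\sigma^2=1/99$.
- The printed formula gives $\sigma^2=s^2/(1-\kappa^2)$, so $\sigma^2=1/79$.

The first value can be checked directly. We have $\beta=\frac1n(\lambda I_p+\frac1nXX^T)^{-1}X\mathbb 1$ and $\mathbb E\beta=0$. Let $\nu$ be the Marchenko–Pastur law of ratio 1, for which
$$G(\lambda):=\int\frac{d\nu(x)}{\lambda+x}=\frac{\sqrt{1+4/\lambda}-1}2.$$
By rotation invariance,
$$\operatorname{Tr}C_\beta\longrightarrow\int\frac{x\,d\nu(x)}{(\lambda+x)^2}=G(\lambda)+\lambda G'(\lambda)=\frac19-\frac{10}{99}=\frac1{99}.$$

The discrepancy persists for bounded $f$. Flatten $f$ smoothly outside a large interval, keeping $-1/\lambda\le f'\le0$. The solutions of the two scalar systems do not depend on $n$, and they stay in a compact set because $s\le(1+\sigma)/\lambda$. As the interval grows, they therefore converge to the two distinct solutions above.

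In the quadratic example, the equation for $\Delta$ also has the root $-9$. This is why uniqueness is stated for $\Delta\ge0$.
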